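# Prophet Inequalities for Two-Sided Markets with Adversarial Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

We study welfare maximization in two-sided markets that sellers keep entering while buyers are being served. The set of buyers and the independent distributions of their valuations are known. About the sellers nothing is known: an adversary decides who appears, when, and with which value. Each seller brings one item and stays until the end, and each buyer must be served on arrival. The benchmark is a prophet who may give a buyer only items that arrived before her. All our mechanisms are dominant-strategy incentive compatible, individually rational and strongly budget-balanced.

Our main result is that for gross substitutes buyers, adversarial supply does not lower the optimal competitive ratio. Fixing one price per item at the moment it arrives is $1/2$-competitive, which is optimal already for a single item. For submodular buyers we obtain $1/4$ and show that $1/2$ is impossible. For XOS buyers, $1/2$ is attainable if all sellers come first. In our model, the optimal ratio with $k$ sellers and an oblivious adversary drops to $\Theta(1/\log k)$, even if the arrival order is the only unknown. For identical items, a matroid constraint on the buyers admits a $1/5$-competitive mechanism, whereas a knapsack constraint admits no constant ratio.

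## 1 Introduction

Prophet inequalities explain why posted prices work well in one-sided markets. An auctioneer who holds a set of items and knows the buyers' distributions can secure half of the optimal social welfare, whatever the order of the buyers. This holds for a single item, for matroids (Kleinberg and Weinberg, 2012) and for combinatorial auctions with XOS valuations (Feldman, Gravin and Lucier, 2015).

In a two-sided market, the items belong to strategic sellers. Here one asks for *individual rationality* (IR), *dominant-strategy incentive compatibility* (DSIC) and *budget balance*, which together rule out full efficiency (Myerson and Satterthwaite, 1983). Braun and Kesselheim (2021) asked whether the problems of two-sided markets can be solved by prophet inequalities. They obtained constant ratios for combinatorial, matroid and knapsack double auctions, including the ratio $1/2$ for XOS buyers arriving online.

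Their mechanisms rely on the supply being there from the start. The ones for adversarial arrival go through all sellers before meeting the first buyer, the others choose the order themselves, and all compute prices from the sellers' distributions. An actual marketplace has to price today's listing without knowing what will be listed tomorrow. We therefore ask:

> *Which prophet inequalities survive when an adversary feeds in the sellers between the buyers?*

### 1.1 A Single Seller via Prophet Inequalities

Suppose that one seller with unknown value $s$ is followed by buyers with independent values $v_1,\dots,v_n$. Post the threshold of Samuel-Cahn (1984) defined by
$$p=\sum_i \mathbf E[(v_i-p)^+].$$
If $s>p$, the seller keeps the item and the welfare is $s$. Otherwise, let $\pi$ be the probability of a sale. The expected payment is $\pi p$, and the buyers' expected utility is at least $(1-\pi)p$. In both cases the expected welfare is at least $\max\{s,p\}$. The expected optimum is at most $\max\{s,p\}+p$, so we obtain half of it without any prior on the seller.

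With several items, the established approach prices each item by its contribution to the optimum. This contribution now depends on the future. For example, an item may be worth saving for a late buyer of high value only if no substitute is listed before she comes. Whether prices can cope with this turns out to depend on the class of valuations.

### 1.2 Our Results

Throughout, sellers are unit-supply and stay until the end, buyers are known and have independent valuations, and the prophet respects the arrival order. All our mechanisms are DSIC and IR, and every payment goes directly from a buyer to the seller of her item. None of them uses advance information on the sellers.

For **gross substitutes** buyers, which include unit-demand and additive buyers, we give a deterministic $1/2$-competitive mechanism (Theorem 1). Each item receives one anonymous price on arrival, and this price never changes. The adversary may adapt the sellers, their values and the order to everything that has happened so far.

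For **submodular** buyers, other prices of the same kind are $1/4$-competitive (Theorem 2), and no online algorithm reaches $1/2$ (Theorem 5).

For **XOS** buyers, no online algorithm is better than $O(1/\log k)$-competitive with $k$ sellers (Theorem 4). This holds even if all agents and all valuations are public and only the order is unknown. Random prices match the bound against an oblivious adversary (Theorem 3). So the XOS guarantee of Braun and Kesselheim cannot be extended to interleaved arrivals. Three classes that share the ratio $1/2$ under fixed supply have three different ratios here.

For identical items, the two feasibility constraints studied by Braun and Kesselheim separate as well. **Matroid** double auctions retain a constant ratio (Theorem 6), while **knapsack** double auctions do not (Theorems 7 and 8).

| Setting | Our guarantee | Adversary | Upper bound | Sellers present from the start |
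|---|---|---|---|---|
| Gross substitutes | $1/2$ | adaptive | $1/2$ (classical) | $1/2$ |
| Submodular | $1/4$ | adaptive | $1/2-\delta$ | $1/2$ |
| XOS | $\Omega(1/\log k)$ | oblivious | $O(1/\log k)$ | $1/2$ |
| Matroid | $1/5$ | adaptive | $4/9$ | $1/3$ strong, $1/2$ weak |
| Knapsack | $\Omega(1/\log n)$ | oblivious | $O(\log\log n/\log n)$ | $1/10$ strong, $1/7$ weak |

*Table 1: Competitive ratios with $n$ buyers and $k$ sellers, where $\delta>0$ is an absolute constant. The last column lists the guarantees of Braun and Kesselheim (2021), which use priors on the sellers. "Strong" and "weak" refer to budget balance.*

### 1.3 Our Techniques

Our main tool is *marginal pricing*. The price of a new item equals the expected utility that it adds, at this very price, for the buyers still to come, assuming that all earlier items are on offer. This is one equation in one unknown, and it involves no future seller. For gross substitutes, the utility added by an item can only grow when other items disappear. So each item earns its price either as *base value*, if it is taken, or as *surplus*, if it stays on offer. The added utilities also telescope to a bound on the prophet.

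For the XOS upper bound, we use the supply to simulate correlation. The identities of the arriving items spell out a secret string, and this string determines which clause of each buyer is useful. Every item then faces a sequence of values that double or drop to zero, on which online stopping does poorly. The difficulty is that a buyer also profits from clauses that agree with the secret only for a while. We schedule her demands at geometrically shrinking distances from her arrival, so that at any time at most one of them is undecided. An error-correcting code keeps the number of sellers polynomial.

For matroids, we combine marginal pricing with a decomposition of the matroid that is built as the supply grows. Each sale pays once for the item and once for the rank it uses.

### 1.4 Paper Organization

Section 2 defines the model. Sections 3, 4 and 5 treat gross substitutes, submodular and XOS buyers. Sections 6 and 7 treat matroid and knapsack double auctions, and Section 8 lists open problems. The remaining proofs are in Appendices A to C.

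### 1.5 Related Work

The closest work is that of Braun and Kesselheim (2021). We take our settings and the split into base value and surplus from them. They build on the sequential posted-price mechanisms of Colini-Baldeschi et al. (2016, 2020). Some prior information is necessary for any approximation (Dütting et al., 2021). In bilateral trade, the buyer's distribution alone is known to suffice (Blumrosen and Dobzinski, 2021; Liu, Ren and Wang, 2023).

Prophet inequalities go back to Krengel and Sucheston (1977). Dütting et al. (2017) give a general framework of balanced prices, and Correa and Cristi (2023) obtain a constant ratio for subadditive buyers. Gravin and Wang (2019) and Correa et al. (2022) equate prices with expected utilities through a simultaneous fixed point over a known set of items. Our equations are instead solved one at a time, in the spirit of the greedy algorithm of Lehmann, Lehmann and Nisan (2006). Ezra et al. (2023) study the cost of not knowing the order of the buyers.

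Online double auctions were studied by Blum, Sandholm and Zinkevich (2006) and by Bredin and Parkes (2005). Giannakopoulos, Koutsoupias and Lazos (2017) consider adversarially interleaved sellers and buyers with identical items and i.i.d. values on each side. Their number of buyers is unknown, which forces a logarithmic loss under regularity assumptions and a nearly linear loss without them. Kang, Liu and Udwani (2025) handle adversarial replenishment when inventories are large, whereas our market starts empty. In Babaioff, Blumrosen and Roth (2010), items arrive online but all bidders are present throughout. Supply that arrives or perishes according to a known random process is studied by Alijani et al. (2020), Kessel et al. (2022) and Cohen (2026).

We borrow three further ideas. Section 4 adapts the cost-scaled greedy rule of Nikolakaki, Ene and Terzi (2021). The martingale in Section 5 is the classical obstacle for dependent values (Hill and Kertz, 1983). Section 6 uses chains of matroid minors as in Feldman, Svensson and Zenklusen (2016) and Kalantarzadeh and Pashkovich (2026). In particular, its tight sets are an online version of those of Abdi et al. (2026).

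## 2 Preliminaries

There is a known set $B$ of $n$ buyers and a finite catalog $M$ of possible items. Buyer $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is drawn independently from a known distribution $\mathcal D_i$ with $\mathbf E[v_i(M)]<\infty$. Each item has its own seller, and we write $j$ for both. Seller $j$ has a private value $s_j\geq 0$ for keeping her item.

Agents arrive one at a time. Every buyer arrives exactly once and every seller at most once. An *adaptive* adversary picks the next agent, and her value if she is a seller, based on the *history* of all earlier agents, valuations and trades. It does not see the valuation of a buyer before she arrives. An *oblivious* adversary fixes the sequence and the sellers' values in advance.

We number the arriving sellers $1,\dots,k$ in their order. We write $j\prec i$ if seller $j$ arrives before buyer $i$, and let $M_i=\{j:j\prec i\}$. When $j$ arrives, the set $\{i:i\succ j\}$ is known, as it consists of the buyers who have not yet come. For numbers $x_e$ we write $x(T)=\sum_{e\in T}x_e$.

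An *allocation* gives disjoint bundles $X_i\subseteq M_i$ to the buyers and leaves all other items with their sellers. Its *social welfare* is $\sum_i v_i(X_i)$ plus the values of the arrived sellers who keep their items. An *online algorithm* fixes $X_i$ when $i$ arrives. Let $\mathrm{ALG}$ be its welfare, and let $\mathrm{OPT}$ be the maximum welfare for the realized sequence and values. The algorithm is *$\alpha$-competitive* if $\mathbf E[\mathrm{ALG}]\ge\alpha\,\mathbf E[\mathrm{OPT}]$ for every adversary.

We use independence in the following form. Let $f\ge0$ be a function that is determined by the history before $v_i$ is revealed, and put $\bar f=\mathbf E_{\tilde v_i\sim\mathcal D_i}[f(\tilde v_i)]$. Given that history, $v_i$ still has distribution $\mathcal D_i$. Hence
$$\mathbf E[f(v_i)]=\mathbf E[\bar f].\tag{1}$$

### Valuation classes

A valuation is *XOS* if it is a maximum of non-negative additive functions, called clauses. It is *submodular* if $v(T\cup\{j\})-v(T)$ is non-increasing in $T$. It is *gross substitutes* if, after some prices are raised, the other items of any demanded bundle are still contained in a demanded bundle. Each of these classes contains the next. We need one published fact.

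**Fact 1** (Ausubel and Milgrom, 2002). *If $v$ is gross substitutes, then $U(p)=\max_T\,(v(T)-p(T))$ satisfies $U(p\wedge p')+U(p\vee p')\le U(p)+U(p')$ for all non-negative price vectors $p,p'$. Here $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.*

### Mechanisms and their properties

Agents have quasi-linear utilities and report on arrival. They do not control their arrival times. A mechanism is *DSIC* if a truthful report is optimal for every arrival sequence, all reports of the others and all outcomes of the mechanism's coins. It is *IR* if a truthful agent is never worse off than by staying away. It is *direct-trade strongly budget-balanced* (DSBB) if each item is traded at most once and the only payments go from the buyer of an item to its seller (Colini-Baldeschi et al., 2020).

Our upper bounds apply to all randomized online algorithms, without incentive constraints and against an oblivious adversary. We make no claims on running time.

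## 3 Combinatorial Double Auctions with Gross Substitutes Buyers

### The Mechanism

Sections 3 to 5 use the same mechanism with different prices. It is the posted-price mechanism of Braun and Kesselheim, run in the order of arrival.

> **Algorithm 1.**
> - When seller $j$ arrives, compute a price $p_j\ge 0$ without using any report. If $s_j\le p_j$, list her item. Otherwise she keeps it.
> - When buyer $i$ arrives, she takes a bundle $T$ of listed, unsold items that maximizes $v_i(T)-p(T)$. She pays $p_j$ to each seller $j\in T$.
> - Unsold items stay with their sellers.

For $X\subseteq M_i$, let $u_i(X)=\max_{T\subseteq X}\,(v_i(T)-p(T))$ be the utility of buyer $i$ if she is offered $X$.

### The Pricing

When seller $j$ arrives, the prices of $[j-1]=\{1,\dots,j-1\}$ are already fixed. For each buyer $i\succ j$, define the following function of $v_i$:
$$z_{ij}=\max_{T\subseteq[j-1]}\big(v_i(T\cup\{j\})-p(T)\big)-u_i([j-1]).$$
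This is the most she would pay for $j$ if all earlier items were on offer, including those that were sold or never listed. The *marginal price* $p_j$ is the solution of
$$p_j=\sum_{i\succ j}\mathbf E_{\tilde v_i\sim\mathcal D_i}\big[(z_{ij}(\tilde v_i)-p_j)^+\big].\tag{2}$$
The right-hand side is finite, non-negative, continuous and non-increasing in $p_j$. So there is exactly one solution $p_j\geq 0$.

### Properties of Our Mechanism

**Theorem 1.** *For gross substitutes buyers, Algorithm 1 with marginal prices is DSBB, DSIC and IR, and it is $1/2$-competitive against an adaptive adversary.*

The ratio is optimal because the model contains the single-item prophet inequality. We begin with two lemmas that hold for all valuations and all prices.

**Lemma 1.** *Algorithm 1 is DSBB, DSIC and IR.*

*Proof.* Money only moves from the buyer of an item to its seller. A buyer receives her favorite option from a menu that contains the empty bundle and does not depend on her report. A seller's report only decides whether her item is listed. Without listing she ends up with $s_j$, and with listing she ends up with $s_j$ or $p_j$. So listing exactly when $s_j\le p_j$ is optimal and never harms her. ∎

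Suppose that for all $j\prec i$ we have functions $d_{ij}\ge0$ of $v_i$ that are determined by the history before $v_i$ is revealed. We call them *shares* if
$$u_i(X)\ge\sum_{j\in X}d_{ij}(v_i)\qquad\text{for all }X\subseteq M_i.\tag{3}$$
Item $j$ is *covered* if $\sum_{i\succ j}\bar d_{ij}\ge p_j$.

**Lemma 2.** *For any shares, $\mathbf E[\mathrm{ALG}]\ge\mathbf E\big[\sum_{j\text{ covered}}\max\{s_j,p_j\}\big]$.*

*Proof.* Let $Z$ be the set of items that are listed but never sold. The welfare consists of the base value, meaning the payments and the values of the sellers who keep their items, and the surplus, meaning the buyers' utilities.

**Base Value:** An unlisted item contributes $s_j>p_j$, and a sold item contributes $p_j\ge s_j$. So the base value is at least $\sum_{j\notin Z}\max\{s_j,p_j\}$.

**Surplus:** Let $Z_i$ be the set offered to buyer $i$. It is determined before $v_i$ is revealed, and it contains $Z\cap M_i$. By (3) and (1),
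$$\mathbf E\Big[\sum_i u_i(Z_i)\Big]\ge\mathbf E\Big[\sum_i\sum_{j\in Z_i}\bar d_{ij}\Big]\ge\mathbf E\Big[\sum_{j\in Z}\sum_{i\succ j}\bar d_{ij}\Big].$$
For a covered item $j\in Z$, the inner sum is at least $p_j=\max\{s_j,p_j\}$. Adding the two parts gives the claim. ∎

*Proof of Theorem 1.* By Lemma 1, only the ratio remains to be shown. Set $d_{ij}=(z_{ij}-p_j)^+$. An optimal bundle within $[j]$ either contains $j$ or does not, so
$$d_{ij}=u_i([j])-u_i([j-1]).\tag{4}$$

For $X\subseteq M_i$, let $p^X$ equal $p_j$ on $X$ and equal a constant larger than $v_i(M)+p(M_i)$ elsewhere. Then $u_i(X)=U(p^X)$. Moreover, $p^{X\cup Y}=p^X\wedge p^Y$ and $p^{X\cap Y}=p^X\vee p^Y$. By Fact 1, the set function $u_i$ is submodular. Therefore
$$u_i(X)=\sum_{j\in X}\big(u_i(X\cap[j])-u_i(X\cap[j-1])\big)\ge\sum_{j\in X}d_{ij}.$$
So the $d_{ij}$ are shares, and by (2) every item is covered. Lemma 2 yields
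$$\mathbf E[\mathrm{ALG}]\ge\mathbf E\Big[\sum_j\max\{s_j,p_j\}\Big].$$

Now let $O_i\subseteq M_i$ be the bundles of an optimal allocation. Since $v_i(O_i)\le u_i(M_i)+p(O_i)$ and the bundles are disjoint,
$$\mathrm{OPT}\le\sum_i u_i(M_i)+\sum_j\max\{s_j,p_j\}.$$
By (4), $u_i(M_i)=\sum_{j\prec i}d_{ij}$. So (1) and (2) give $\mathbf E[\sum_i u_i(M_i)]=\mathbf E[\sum_jp_j]$, and hence $\mathbf E[\mathrm{OPT}]\le2\,\mathbf E[\mathrm{ALG}]$. ∎

## 4 Combinatorial Double Auctions with Submodular Buyers

For a submodular valuation, $u_i$ need not be submodular. We therefore measure marginal values against a bundle that is built greedily.

### The Pricing

We attach to each buyer $i$ independent uniform numbers $\xi_{ij}\in[0,1]$, one per item. They only serve to break ties in the definition of the prices. We treat them as a hidden part of $v_i$, and expectations over $\mathcal D_i$ include them.

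Each buyer who has not yet arrived has a *reference bundle* $G_i$, which is a function of $v_i$ and is initially empty. When seller $j$ arrives, let $z_{ij}=v_i(G_i\cup\{j\})-v_i(G_i)$ for $i\succ j$. We add $j$ to $G_i$ if $z_{ij}>\theta_j$, or if $z_{ij}=\theta_j$ and $\xi_{ij}\le\gamma_j$. The numbers $\theta_j\ge 0$ and $\gamma_j\in[0,1]$ are chosen so that
$$\sum_{i\succ j}\mathbf E_{\mathcal D_i}\big[z_{ij}\,\mathbf 1_{j\in G_i}\big]=\theta_j.\tag{5}$$
The price is $p_j=\theta_j/2$.

To see that (5) can be satisfied, consider $\varphi(\theta)=\sum_{i\succ j}\mathbf E_{\mathcal D_i}[z_{ij}\mathbf 1_{z_{ij}>\theta}]$. This function is finite, non-increasing and right-continuous. Let $\theta_j$ be the least $\theta\geq 0$ with $\varphi(\theta)\le\theta$. If $\theta_j=0$, then (5) holds. Otherwise, as $\gamma_j$ goes from $0$ to $1$, the left-hand side of (5) moves continuously from $\varphi(\theta_j)\le\theta_j$ to $\lim_{\theta\uparrow\theta_j}\varphi(\theta)\ge\theta_j$.

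### Properties of Our Mechanism

**Theorem 2.** *For submodular buyers, Algorithm 1 with these prices is DSBB, DSIC and IR, and it is $1/4$-competitive against an adaptive adversary.*

*Proof.* Lemma 1 applies again. Let $G_i$ be the reference bundle at the arrival of $i$, and set $d_{ij}=\frac12z_{ij}\mathbf 1_{j\in G_i}$. Every $j\in G_i$ has $p_j\le z_{ij}/2$. By submodularity,
$$u_i(X)\ge v_i(G_i\cap X)-p(G_i\cap X)\ge\sum_{j\in G_i\cap X}(z_{ij}-p_j)\ge\sum_{j\in X}d_{ij}.$$
So the $d_{ij}$ are shares, and by (5) every item is covered.

Every $j\in M_i\setminus G_i$ has $z_{ij}\le2p_j$. For the optimal bundles $O_i$, monotonicity and submodularity give
$$v_i(O_i)\le v_i(G_i)+\sum_{j\in O_i\setminus G_i}z_{ij}\le2\sum_{j\prec i}d_{ij}+2p(O_i).$$
With (1) and (5), we get $\mathbf E[\mathrm{OPT}]\le\mathbf E\big[\sum_j(2p_j+\max\{s_j,2p_j\})\big]$. By Lemma 2, this is at most $4\,\mathbf E[\mathrm{ALG}]$. ∎

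## 5 Combinatorial Double Auctions with XOS Buyers

### The Pricing

For XOS buyers we guess the balanced price of Feldman, Gravin and Lucier. When the $j$-th seller arrives, let $H_j=\mathbf E[\max_{i\succ j}v_i(\{j\})]$, with $H_j=0$ if no buyer remains. Draw $K_j$ uniformly from $\{1,\dots,\lceil\log_2(8j^2)\rceil\}$ and post $p_j=2^{-K_j}H_j$.

### Properties of Our Mechanism

**Theorem 3.** *For XOS buyers, Algorithm 1 with these prices is DSBB, DSIC and IR. Against an oblivious adversary who sends $k$ sellers, it is $1/(1+8\lceil\log_2(8k^2)\rceil)$-competitive.*

*Proof.* By Lemma 1, we only need to bound the ratio. Fix the sequence. For each profile of buyer valuations, let $(O_i)$ be an allocation that maximizes the buyers' total value, and let $a_i$ be a clause of $v_i$ with $a_i(O_i)=v_i(O_i)$. Put $y_j=\mathbf E[\sum_i a_i(j)\mathbf 1_{j\in O_i}]$ and $W=\sum_jy_j$. Then $y_j\le H_j\le W$.

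Call $j$ *large* if $y_j>H_j/(4j^2)$. Since $\sum_j 1/(4j^2)<1/2$, the large items carry at least half of $W$. For a large item, some value of $K_j$ gives $y_j/4<p_j\le y_j/2$.

Condition on all prices, and let $d_{ij}(v_i)=\mathbf E[(a_i(j)-p_j)^+\mathbf 1_{j\in O_i}\mid v_i]$. For each profile of the others, buyer $i$ could buy $\{j\in O_i\cap X:a_i(j)\ge p_j\}$ out of $X$. Averaging over these profiles proves (3). Further, $\sum_{i\succ j}\bar d_{ij}\ge y_j-p_j$, so $j$ is covered whenever $p_j\le y_j/2$.

Applying Lemma 2 and averaging over the prices gives $\mathbf E[\mathrm{ALG}]\ge W/(8\lceil\log_2(8k^2)\rceil)$. Also $\mathrm{ALG}\ge\sum_js_j$ by IR and DSBB. The claim follows from $\mathbf E[\mathrm{OPT}]\le W+\sum_js_j$. ∎

### Upper Bound on the Approximation Guarantee

**Theorem 4.** *For every integer $L\ge1$, there is a market with $2^{O(L)}$ agents and XOS buyers in which no online algorithm is better than $12/(L+2)$-competitive. All agents are known, all sellers have value $0$, and all valuations are deterministic and public.*

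Together with Theorem 3, this determines the optimal ratio against an oblivious adversary as $\Theta(1/\log k)$. We describe the market and then prove the theorem through three lemmas.

**The secret.** There are $R=2^{L+1}$ rounds. A *secret* $\omega$ consists of strings $\omega_g\in\{0,1\}^L$ for $g\in[R]$. Bit $\ell$ of $\omega_g$ is *released* in round $g+2^{\ell-1}$. Let $h_t(\omega)$ list, in a fixed order, the bits released up to round $t$.

**The code.** We use a set $\Lambda$ of labels. Each binary string $h$ of length at most $RL$ gets a set $C(h)\subseteq\Lambda$ of $Q$ labels such that
$$|C(h)\cap C(h')|\le Q/(L+1)\quad\text{for distinct }h,h'\text{ of equal length}.\tag{6}$$
A Reed–Solomon code provides these sets. Take a prime $Q$ between $RL(L+1)$ and $2RL(L+1)$, let $\Lambda=\mathbb F_Q^2$, and let $C(h)$ be the graph of the polynomial with coefficient list $h$. Two distinct polynomials of this kind agree in fewer than $RL$ points.

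**The agents and the order.** The items are the triples $(g,x,c)\in[R]\times\{0,1\}^L\times\Lambda$, and the buyers are $1,\dots,R$. These are $2^{O(L)}$ agents. The secret $\omega$ defines the following order. In round $t$, the items $(t,x,c)$ with $c\in C(h_t(\omega))$ arrive, followed by buyer $t$. We call these items *batch* $t$. All other sellers arrive after round $R$.

**The valuations.** Buyer $t$ has one clause $a_t^\omega$ per secret, and $v_t=\max_\omega a_t^\omega$. The clause has a *level* $\ell\in\{0,\dots,L\}$ whenever $g=t+1-2^\ell\ge1$. This level gives weight $2^{\ell-L}/Q$ to each item $(g,x,c)$ such that

- $c\in C(h_g(\omega))$, and
- $x$ agrees with $\omega_g$ in the first $\ell$ bits.

All other items have weight $0$. Each level has total weight $1$.

The first lemma shows that wrong clauses are of little use.

**Lemma 3.** *In the order defined by $\omega$, every set $T\subseteq M_t$ satisfies $v_t(T)\le a_t^\omega(T)+2$.*

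*Proof.* Fix any secret $\omega'$. Let $t^*$ be the first round with $h_{t^*}(\omega')\ne h_{t^*}(\omega)$, or $\infty$ if there is none. Consider a level $\ell$ of $a_t^{\omega'}$ and its batch $g=t+1-2^\ell$. There are three cases.

1. If $g\ge t^*$, then $h_g(\omega')\neq h_g(\omega)$. By (6), the level has weight at most $1/(L+1)$ on $M_t$. All such levels together contribute at most $1$.
2. If $g<t^*$ and the first $\ell$ bits of $\omega_g$ are released before round $t^*$, then the level is the same in $a_t^{\omega'}$ and in $a_t^\omega$.
3. Otherwise, $\ell\ge1$ and $g<t^*\le g+2^{\ell-1}$. This means $2^{\ell-1}\le t+1-t^*<2^\ell$, which holds for at most one $\ell$. That level contributes at most $1$.

Hence $a_t^{\omega'}(T)\le a_t^\omega(T)+2$. ∎

**Lemma 4.** *If $\omega$ is uniformly random, every online algorithm has $\mathbf E[\mathrm{ALG}]\le3R$.*

*Proof.* We may fix the algorithm's coins. Then the bundle $X_t$ of buyer $t$ is a function of $h_t(\omega)$. By Lemma 3, it suffices to show $\mathbf E[\sum_ta_t^\omega(X_t)]\le R$.

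Fix $g$, $x$ and an index $\iota\in[Q]$. Let $e$ be the item $(g,x,c)$ in which $c$ is the $\iota$-th label of $C(h_g(\omega))$. Put $Y=2^L\cdot\mathbf 1_{x=\omega_g}$, so that $\mathbf E[Y]=1$.

Item $e$ has positive weight only for buyers of the form $t=g+2^\ell-1$. In that round, exactly the first $\ell$ bits of $\omega_g$ have been released. So $\mathbf E[Y\mid h_t]$ equals $2^\ell$ if these bits agree with $x$, and equals $0$ otherwise. For all $t\ge g$ we thus have $a_t^\omega(e)\le\mathbf E[Y\mid h_t]/(2^LQ)$.

The event $e\in X_t$ is determined by $h_t$, and these events are disjoint for different $t$. Therefore
$$\mathbf E\Big[\sum_{t\geq g}a_t^\omega(e)\mathbf 1_{e\in X_t}\Big]\le\frac1{2^LQ}\sum_{t\geq g}\mathbf E[Y\,\mathbf 1_{e\in X_t}]\le\frac1{2^LQ}.$$
Summing over the $R\,2^LQ$ triples $(g,x,\iota)$ gives the claim. ∎

**Lemma 5.** *For every $\omega$, one can allocate all items of all batches so that each item has positive weight in the clause $a^\omega_t$ of its recipient and $\sum_ta_t^\omega(X_t)\ge R(L+2)/4$.*

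*Proof.* Give $(g,x,c)$ to buyer $g+2^\ell-1$, where $\ell$ is largest such that this buyer exists and $x$ agrees with $\omega_g$ in the first $\ell$ bits. For $g\le R/2$, all $L+1$ buyers exist. Each level $\ell<L$ then receives $2^{L-\ell-1}Q$ items of total weight $1/2$, and level $L$ receives weight $1$. So each of these $R/2$ batches contributes $L/2+1$. ∎

*Proof of Theorem 4.* By Lemma 4, there is a fixed $\omega$ on whose order the algorithm has expected welfare at most $3R$. By Lemma 5, this order has $\mathrm{OPT}\ge R(L+2)/4$. ∎

The same construction separates submodular valuations from gross substitutes. We prove this in Appendix A.

**Theorem 5.** *There is a constant $\delta>0$ such that no online algorithm is $(1/2-\delta)$-competitive for submodular buyers.*

## 6 Matroid Double Auctions with Strong Budget-Balance

Now the items are identical, and buyer $i$ wants one item and has value $v_i\geq 0$ for it. The served buyers must form an independent set of a known matroid on $B$, and the same constraint applies to the prophet. We discard loops. Let $r$ be the rank function, and write $r(X\mid F)=r(X\cup F)-r(F)$.

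### The Mechanism

The pricing below uses no reports. It provides a number $p_j\geq 0$ for each seller and, for $j\prec i$, prices $q_{ij}\ge p_j$ that are non-increasing in $j$. It also provides a set $F(i)$ of buyers who have priority over $i$.

> **Algorithm 2.** Start with $A=\emptyset$. An arriving seller becomes *pending*. An arriving buyer $i$ is *blocked* and leaves if $i\in\operatorname{span}(F(i)\cup A)$. Otherwise, repeat the following while she has not left and some seller is pending.
> 1. Let $j$ be the most recent pending seller. If $v_i<q_{ij}$, the buyer leaves.
> 2. Otherwise, offer $q_{ij}$ to seller $j$, who stops being pending. If $s_j\le q_{ij}$, they trade at this price, and $i$ is added to $A$ and leaves. If $s_j>q_{ij}$, the seller keeps her item for good.

The set $A$ stays independent because buyers in its span are blocked.

### The Pricing

We maintain a level $\lambda$, a threshold $t_i$ for each buyer and a set $F$ of *frozen* buyers. Initially, $\lambda=t_i=\infty$ and $F=\emptyset$. The threshold $t_i$ follows $\lambda$ until buyer $i$ arrives or is frozen, and it stays fixed afterwards. Let $y_i=\mathbf E_{\tilde v_i\sim\mathcal D_i}[(\tilde v_i-t_i)^+]$. We keep the invariant
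$$y(X)\le\tfrac{\lambda}{2}\,r(X\mid F)\qquad\text{for all }X\subseteq B\setminus F,\tag{7}$$
and call $X$ *tight* if equality holds.

When seller $j$ arrives, we lower $\lambda$ continuously. Whenever a non-empty set is tight, we add the largest tight set to $F$ as a new *block*. A block may contain buyers who have already left. We stop as soon as $y(B)$ has grown by $\lambda/2$ since the arrival of $j$. Then we set $p_j=\lambda$, and $q_{ij}=t_i$ for all $i\succ j$.

If buyer $i$ is frozen when she arrives, $F(i)$ is the union of the blocks frozen before her own. Otherwise, $F(i)$ is the current set $F$.

This process is well defined. For large finite $\lambda$, no non-empty set is tight. The slack in (7) is a non-negative submodular function of $X$, so unions of tight sets are tight and there is a largest one, $X^*$. For non-empty $X$ outside $F\cup X^*$, subtract the equality for $X^*$ from the strict inequality for $X\cup X^*$. This shows that (7) holds strictly after freezing, so the descent can continue. By continuity, the stopping condition is met at some $\lambda\ge0$.

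### Properties of Our Mechanism

**Theorem 6.** *For identical items and a matroid constraint on the buyers, Algorithm 2 with this pricing is DSBB, DSIC and IR, and it is $1/5$-competitive against an adaptive adversary.*

The proof is in Appendix B. Truthfulness holds because each seller gets at most one offer and each buyer sees ascending prices. For the ratio, half of the payments make up for the surplus of the blocked buyers. The other half serves as base value, as in Lemma 2.

### Upper Bound on the Approximation Guarantee

**Proposition 1.** *No online algorithm for matroid double auctions is better than $4/9$-competitive.*

*Proof.* Take two sellers $1,2$ of value $0$ and three buyers $a,b,c$. Buyer $a$ has value $1/2$ and buyer $b$ has value $1$. Buyer $c$ has value $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. The only constraint is that $b$ and $c$ cannot both be served.

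The orders $(1,a,b,c,2)$ and $(1,a,2,b,c)$ have expected optima $2-\varepsilon$ and $5/2-\varepsilon$. An algorithm serves $a$ with the same probability $z$ in both. Its expected welfare is thus at most $1-z/2$ in the first order and at most $1+z/2$ in the second. A ratio of $\alpha$ therefore requires $\alpha(9/2-2\varepsilon)\le2$. Let $\varepsilon\to0$. ∎

## 7 Knapsack Double Auctions with Strong Budget-Balance

The items are again identical. Buyer $i$ has a public weight $w_i\in[0,1]$, and the served buyers may have total weight at most $1$.

### The Mechanism

By a fair coin, we retain either the buyers with $w_i\le1/2$ or those with $w_i>1/2$, and we ignore the rest. When the first seller arrives, let $H$ be the expected maximum value among the retained buyers still to come. Draw $K$ uniformly from $\{0,\dots,\lfloor\log_2n\rfloor\}$ and set $\beta=2^{K-1}H$.

We run Algorithm 2 with $q_{ij}=p_j+\beta w_i$ and a different blocking rule: all buyers are blocked once $w(A)>1/2$. This keeps $A$ feasible. Starting from $p_0=\infty$, we let $p_j\in[0,p_{j-1}]$ be the marginal price given by
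$$p_j=\sum_{\text{retained }i\succ j}\mathbf E_{\tilde v_i\sim\mathcal D_i}\big[(\tilde v_i-q_{ij})^+-(\tilde v_i-q_{i,j-1})^+\big].\tag{8}$$
It exists because the right-hand side is continuous and non-increasing in $p_j$ and vanishes at $p_{j-1}$.

### Properties of Our Mechanism

**Theorem 7.** *For identical items and a knapsack constraint on the buyers, this mechanism is DSBB, DSIC and IR, and it is $1/(17+16\log_2n)$-competitive against an oblivious adversary.*

**Theorem 8.** *Every online algorithm for knapsack double auctions has competitive ratio $O(\log\log n/\log n)$, even if all agents and values are public.*

Both proofs are in Appendix C.

## 8 Conclusion and Open Problems

For gross substitutes buyers, knowing the demand is enough. Prices set one item at a time attain the optimal prophet ratio against any supply. For XOS buyers and for knapsack constraints, the unknown timing of the supply alone destroys the constant guarantee.

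Three of our bounds are not tight. The ratio for submodular buyers lies between $1/4$ and $1/2-\delta$, the ratio for matroids lies between $1/5$ and $4/9$, and the knapsack bounds differ by a factor of order $\log\log n$. Our XOS and knapsack guarantees also assume an oblivious adversary.

Two further questions concern Theorem 1. How many samples of the buyers are needed to approximate the marginal prices well enough? And can the ratio $1/2$ be kept under dominant strategies when a seller owns several items that compete with each other?

## References

- H. Abdi, K. Banihashem, M. Hajiaghayi, D. Mittal. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933, 2026.
- R. Alijani, S. Banerjee, S. Gollapudi, K. Munagala, K. Wang. Predict and match: Prophet inequalities with uncertain supply. arXiv:2001.06779, 2020.
- L. Ausubel, P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 2002.
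- M. Babaioff, L. Blumrosen, A. Roth. Auctions with online supply. EC 2010.
- A. Blum, T. Sandholm, M. Zinkevich. Online algorithms for market clearing. *J. ACM*, 2006.
- L. Blumrosen, S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games Econ. Behav.*, 2021.
- A. Braun, T. Kesselheim. Truthful mechanisms for two-sided markets via prophet inequalities. EC 2021, arXiv:2105.15032.
- J. Bredin, D. Parkes. Models for truthful online double auctions. UAI 2005.
- I. R. Cohen. Balanced posted prices in stationary two-sided markets. arXiv:2610.31153, 2026.
- R. Colini-Baldeschi, B. de Keijzer, S. Leonardi, S. Turchetta. Approximately efficient double auctions with strong budget balance. SODA 2016.
- R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, T. Roughgarden, S. Turchetta. Approximately efficient two-sided combinatorial auctions. *ACM TEAC*, 2020.
- J. Correa, A. Cristi. A constant factor prophet inequality for online combinatorial auctions. STOC 2023.
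- J. Correa, A. Cristi, A. Fielbaum, T. Pollner, S. M. Weinberg. Optimal item pricing in online combinatorial auctions. IPCO 2022.
- P. Dütting, M. Feldman, T. Kesselheim, B. Lucier. Prophet inequalities made easy. FOCS 2017.
- P. Dütting, F. Fusco, P. Lazos, S. Leonardi, R. Reiffenhäuser. Efficient two-sided markets with limited information. STOC 2021.
- T. Ezra, M. Feldman, N. Gravin, Z. G. Tang. "Who is next in line?" On the significance of knowing the arrival order in Bayesian online settings. SODA 2023.
- M. Feldman, N. Gravin, B. Lucier. Combinatorial auctions via posted prices. SODA 2015.
- M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. SODA 2016.
- Y. Giannakopoulos, E. Koutsoupias, P. Lazos. Online market intermediation. ICALP 2017.
- N. Gravin, H. Wang. Prophet inequality for bipartite matching: Merits of being simple and non adaptive. EC 2019.
- T. Hill, R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. AMS*, 1983.
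- S. Kalantarzadeh, K. Pashkovich. Simple and almost non-adaptive 1/2-approximation for matroid prophet inequalities. arXiv:2607.20269, 2026.
- S. Kang, Z. Liu, R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812, 2025.
- K. Kessel, A. Saberi, A. Shameli, D. Wajc. The stationary prophet inequality problem. EC 2022.
- R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC 2012.
- U. Krengel, L. Sucheston. Semiamarts and finite values. *Bull. AMS*, 1977.
- B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.*, 2006.
- Z. Liu, Z. Ren, Z. Wang. Improved approximation ratios of fixed-price mechanisms in bilateral trades. STOC 2023.
- R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. *J. Econ. Theory*, 1983.
- S. M. Nikolakaki, A. Ene, E. Terzi. An efficient framework for balancing submodularity and cost. KDD 2021.
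- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.*, 1984.

## A Appendix: Upper Bound for Submodular Buyers

*Proof of Theorem 5.* Take the market of Theorem 4 with $L=23$ and the trivial code: $\Lambda$ consists of all binary strings of length at most $RL$, $C(h)=\{h\}$ and $Q=1$. This code satisfies (6), so Lemmas 3 to 5 hold.

Fix a buyer $t$. Suppose that item $e$ has positive weight in some clause of $t$. Then this weight $w_t(e)\le1$ is the same in all such clauses, and their secrets form a subcube, obtained by fixing some bits. Two such items *conflict* if their subcubes are disjoint. All other items have $w_t(e)=0$ and no conflicts. Pairwise intersecting subcubes have a common point. So $v_t(T)$ is the maximum weight of a conflict-free subset of $T$.

Let $m=|M|$, and let $\kappa_t(T)$ count the conflicting pairs in $T$. Replace $v_t$ by
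$$v_t'(T)=m|T|+w_t(T)-\kappa_t(T).$$
The marginal value of a new item is positive and non-increasing in $T$, so $v'_t$ is monotone and submodular. Deleting one item from each conflicting pair shows that $v_t'(T)\le m|T|+v_t(T)$. Equality holds if $T$ is conflict-free.

For each item, add a buyer who wants only this item and has value $m/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. These buyers arrive right after round $R$, before the remaining sellers.

Let $N=R\,2^L$ be the number of items in the batches. Each item that is saved for the new buyers yields at most $m$ in expectation. By Lemma 4, for a uniformly random $\omega$,
$$\mathbf E[\mathrm{ALG}]\le mN+3R.$$
The prophet gives an item to its new buyer if her value is positive, and follows Lemma 5 otherwise. The bundles of Lemma 5 are conflict-free, so for every $\omega$,
$$\mathbf E[\mathrm{OPT}]\ge mN+(1-\varepsilon)(mN+25R/4).$$
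As $\varepsilon\to0$, the ratio of these bounds tends to $(mN+3R)/(2mN+25R/4)$, which is a constant below $1/2$. ∎

## B Appendix: Matroid Double Auctions with Strong Budget-Balance

The first two lemmas hold for Algorithm 2 with any report-independent prices $q_{ij}\ge p_j$ that are non-increasing in $j$. They also allow any blocking rule that depends only on the order, the mechanism's coins and the earlier trades.

**Lemma 6.** *Algorithm 2 is DSBB, DSIC and IR.*

*Proof.* Every trade takes place at a single price that both sides accept, which gives DSBB and IR. A seller's report is used only to answer at most one offer, and this offer does not depend on the report.

For an unblocked buyer, the sequence of pending sellers and their prices does not depend on her report, and the prices are non-decreasing along it. Let $q$ be the first of these prices that its seller would accept. If there is none, the buyer cannot trade. Otherwise she trades at $q$ exactly if she reports at least $q$. ∎

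Let $P$ be the total payment. Let $Z$ be the set of sellers with $s_j\le p_j$ who are still pending at the end, and let $Y$ be the set of all other sellers who keep their items. Every sold item fetches at least $\max\{s_j,p_j\}$, and every $j\in Y$ has $s_j>p_j$. Hence
$$P+s(Y)+p(Z)\ge\sum_j\max\{s_j,p_j\}.\tag{9}$$
With $q_{i0}=\infty$, put $\bar d_{ij}=\mathbf E_{\tilde v_i\sim\mathcal D_i}[(\tilde v_i-q_{ij})^+-(\tilde v_i-q_{i,j-1})^+]\geq 0$.

**Lemma 7.** $\displaystyle\mathbf E[\mathrm{ALG}]\ge\mathbf E\Big[P+s(Y)+\sum_{i\text{ unblocked}}\ \sum_{j\in Z\cap M_i}\bar d_{ij}\Big].$

*Proof.* **Base Value:** The payments and the values of the sellers who keep their items sum to at least $P+s(Y)$.

**Surplus:** Consider an unblocked buyer $i$. Let $Z_i\supseteq Z\cap M_i$ be the set of sellers with $s_j\le p_j$ who are pending when she arrives. If it is non-empty, let $j^*$ be its most recent member. This seller would accept $q_{ij^*}$, and all prices quoted before are at most $q_{ij^*}$. So the buyer's utility is at least $(v_i-q_{ij^*})^+$. The mean of this quantity over $\mathcal D_i$ is $\sum_{j\le j^*}\bar d_{ij}\ge\sum_{j\in Z_i}\bar d_{ij}$. Both $Z_i$ and the event that $i$ is blocked are determined before $v_i$ is revealed, so (1) gives the claim. ∎

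We now turn to the matroid pricing. If no seller arrives, the welfare, the payments and all $y_i$ are zero, so we consider runs with at least one seller. From here on, $t_i$ and $y_i$ denote final values. The number $\bar d_{ij}$ is the growth of $y_i$ at the arrival of $j$. So the stopping condition gives
$$\sum_{i\succ j}\bar d_{ij}=\frac{p_j}2,\qquad\sum_{j\prec i}\bar d_{ij}=y_i,\qquad y(B)=\frac12\sum_jp_j.\tag{10}$$

Let $\emptyset=F_0\subset F_1\subset\dots\subset F_b$ be the successive frozen sets. Block $a$ is $F_a\setminus F_{a-1}$, and $\tau_a$ is the level at which it was frozen. We treat the remaining buyers as block $b+1$, frozen after the last arrival at the final level $\tau_{b+1}$, and put $F_{b+1}=B$. The levels $\tau_a$ are non-increasing. A buyer's $y_i$ does not change after she is frozen. So (7) gives
$$y(X)\le\tfrac{\tau_a}2\,r(X\mid F_{a-1})\qquad\text{for all }X\subseteq F_a\setminus F_{a-1},\tag{11}$$
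with equality for the whole block if $a\le b$.

**Lemma 8.** *The set $D$ of blocked buyers satisfies $y(D)\le P/2$.*

*Proof.* Let $A$ be the final set of served buyers. Let $A_a$ consist of those among them who belong to $F_a$ or arrived before block $a$ was frozen. Then $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_{b+1}=A$. The threshold of any $i\in A_a$ was fixed no later than block $a$ was frozen, so she paid at least $t_i\ge\tau_a$.

Let $D_a$ be the set of blocked buyers in block $a$, and let $V=F_{a-1}\cup A_a$. We claim that $D_a\subseteq\operatorname{span}(V)$.

Put $E=A\setminus A_a$. Each $e\in E$ has $F(e)\supseteq F_a$, arrived after all of $A_a\setminus F_a$, and was not blocked. So $e$ is not spanned by $F_a\cup A_a$ together with the earlier members of $E$. Thus $r(E\mid F_a\cup A_a)=|E|$. Now take $i\in D_a$. Since $V\cup\{i\}\subseteq F_a\cup A_a$, we also have $r(E\mid V\cup\{i\})=|E|$. Since $i$ was blocked and $F(i)\subseteq F_{a-1}$, she lies in the span of $V\cup E$. Therefore
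$$r(V\cup\{i\})+|E|=r(V\cup\{i\}\cup E)=r(V\cup E)\le r(V)+|E|,$$
which proves the claim.

Let $\rho_a=r(D_a\mid F_{a-1})$. By the claim and submodularity,
$$r(A_a\mid F_{a-1})=r(A_a\cup D_a\mid F_{a-1})\ge\rho_a+r(A_a\mid F_a).$$
On the other hand, $r(A_a\mid F_{a-1})\le r(A_{a-1}\mid F_{a-1})+|A_a\setminus A_{a-1}|$. Combining the two bounds and telescoping gives $\rho_1+\dots+\rho_a\le|A_a|$ for every $a$. As the levels are non-negative and non-increasing, (11) and summation by parts yield
$$2y(D)\le\sum_a\tau_a\rho_a\le\sum_a\tau_a|A_a\setminus A_{a-1}|\le P.\qquad∎$$

*Proof of Theorem 6.* By Lemma 6, only the ratio remains to be shown. Let $\Phi=\sum_j\max\{s_j,p_j\}$. By (10) and Lemma 8, the double sum in Lemma 7 is at least $p(Z)/2-y(D)\geq p(Z)/2-P/2$. With (9), we get $\mathbf E[\mathrm{ALG}]\ge\frac12\mathbf E[\Phi]$.

The prophet serves an independent set $O$, where each $i\in O$ receives a distinct item $j(i)\prec i$. We bound $v_i\le(v_i-t_i)^+ +t_i$ and split her welfare into three parts.

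1. By (1) and (10), the terms $(v_i-t_i)^+$ have expected sum at most $\mathbf E[y(B)]\le\frac12\mathbf E[\Phi]$.
2. If $i\in O$ was not frozen on arrival, then $t_i$ is the level at that time, so $t_i\le p_{j(i)}$. These thresholds and the values of the sellers who keep their items sum to at most $\Phi$.
3. Every other $i\in O$ has $t_i=\tau_a$ for her block $a\le b$. We have $|O\cap F_a|\le r(F_a)$. By summation by parts, these thresholds sum to at most $\sum_{a\le b}\tau_a\,r(F_a\mid F_{a-1})=2y(F_b)\le\Phi$.

Hence $\mathbf E[\mathrm{OPT}]\le\frac52\mathbf E[\Phi]\le5\,\mathbf E[\mathrm{ALG}]$. ∎

## C Appendix: Knapsack Double Auctions with Strong Budget-Balance

*Proof of Theorem 7.* Lemma 6 gives DSBB, DSIC and IR. Fix the sequence and the retained class. Let $W$ be the expected maximum total value that a feasible allocation gives to retained buyers, and suppose that $W>0$. Since $H\le W\le nH$, some value of $K$ gives $W/4<\beta\le W/2$. We condition on this value, which fixes all prices.

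A buyer $i$ who receives item $j$ in the optimum satisfies
$$v_i\le\max_{j'\prec i}(v_i-q_{ij'})^+ +p_j+\beta w_i.$$
The first term has mean $\sum_{j'\prec i}\bar d_{ij'}$. Summing and using (8) gives $W\le2\sum_jp_j+\beta$, so $\sum_jp_j\ge W/4$.

Consider the expression inside the expectation in Lemma 7. If $w(A)>1/2$ at the end, it is at least $P\ge\beta/2\ge W/8$. Otherwise nobody was blocked, and by (8) and (9) it is at least $\sum_jp_j\ge W/4$.

Let $W_1$ and $W_2$ be the values of $W$ for the two classes. Averaging over the coins gives
$$\mathbf E[\mathrm{ALG}]\ge\frac{W_1+W_2}{16(1+\log_2n)}.$$
The claim follows from $\mathrm{ALG}\ge\sum_js_j$ and $\mathbf E[\mathrm{OPT}]\le W_1+W_2+\sum_js_j$. ∎

*Proof of Theorem 8.* Fix an integer $\Gamma\ge2$. Stage $\ell\in[\Gamma]$ has $\Gamma^{2\ell}$ sellers of value $0$ and $\Gamma^{2\ell}$ buyers of weight $\Gamma^{-2\ell}$ and value $\Gamma^{-\ell}$. Thus $\Gamma=\Theta(\log n/\log\log n)$.

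Order $a\in[\Gamma]$ presents the stages $1,\dots,a$, each with its sellers first. It then presents all remaining buyers, and finally all remaining sellers. Serving stage $a$ shows that $\mathrm{OPT}\ge\Gamma^a$ in this order.

Let $c_\ell$ be the expected capacity that the algorithm spends on stage $\ell$ in order $\Gamma$. Since $\sum_\ell c_\ell\le1$, some $a$ has $c_a\le1/\Gamma$. Orders $a$ and $\Gamma$ agree through stage $a$. So in order $a$, the first $a$ stages yield expected value
$$\sum_{\ell\le a}c_\ell\Gamma^\ell\le2\Gamma^{a-1}.$$
The later buyers can receive at most $2\Gamma^{2a}$ items, each at value at most $\Gamma^{-a-1}$. Hence $\mathbf E[\mathrm{ALG}]\le4\Gamma^{a-1}$, and the ratio is at most $4/\Gamma$. ∎
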